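# The Critical Missing Rate for Gaussian Covariance Inference under Missingness at Random Is the Reciprocal Condition Number, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are missing completely at random, a $p\times q$ cross-covariance matrix can be tested from about $\log(pq)$ samples if every pair of variables is often observed together. We ask what happens when data are only missing at random. Consider a Gaussian vector of dimension $d=p+q$ whose covariance matrix has eigenvalues in a known interval $[1,\kappa]$, and suppose that each variable is missing with probability at most $\varepsilon$.

If $\varepsilon$ exceeds an explicit number, which is below $1/4$ and asymptotic to $\log\kappa/(2\kappa)$, there is a mechanism under which testing one cross-covariance against a dimension-free alternative needs $\exp\{c\min(p,q)\}$ samples. This holds even if the mechanism is known, and $c$ depends only on $\kappa$ and $\varepsilon$. If instead $\varepsilon\le c_0/\{\kappa\log(e\kappa)\}$ and $n\gtrsim d^2+d\kappa\log(e\kappa)$, then under every missing-at-random mechanism the EM algorithm with clipped eigenvalues reaches the complete-data Kullback–Leibler error $d^2/n$ from any starting value. Thresholding its output controls the family-wise error rate.

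**Keywords:** Cross-covariance matrix; EM algorithm; general missing dependency; missing at random; sparse bilinear form.

## 1 Introduction

Let $Z=(X^\top,Y^\top)^\top$ with $X\in\mathbb R^p$, $Y\in\mathbb R^q$ and $d=p+q$. Let $\gamma\in\{0,1\}^d$ indicate the observed entries, and write $*$ for the entrywise product. We see $n$ independent copies of $(\gamma,Z*\gamma)$.

Building on Rudelson and Vershynin (2013) and Zhou (2019), Park et al. (2022) proved a Hanson–Wright inequality for sparse bilinear forms. They used it to test all entries of $\mathrm{Cov}(X,Y)$ with a threshold of order $\sqrt{\log(pq)/n}$. Their indicators may depend on each other arbitrarily, provided that the probabilities $\pi_{k\ell}=\mathbb E\gamma_k\gamma_\ell$ are bounded below. However, the data must be missing completely at random (MCAR), meaning that $\gamma$ is independent of $Z$. The same is assumed by Cai and Zhang (2016) and Park et al. (2021).

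The usual working assumption is the weaker one of missingness at random (MAR; Rubin, 1976). The usual method is to fit a multivariate normal model by the EM algorithm (Dempster et al., 1977). Theory for general non-monotone MAR commonly assumes a positive propensity for complete records (Sun and Tchetgen Tchetgen, 2018; Chérief-Abdellatif and Näf, 2026). In high dimensions, there may be no complete records even when only one percent of the entries are missing. Is it enough, as under MCAR, that every pair is usually observed?

In this paper we show that the answer for Gaussian data depends on the condition number $\kappa$. Up to logarithmic factors, it changes when the missing probability $\varepsilon$ crosses $1/\kappa$. Below that level, EM does as well as with complete data, up to a numerical constant. Above it, exponentially many samples can be necessary for any method. For instance, this occurs with $\kappa=250$ when each variable is observed with probability at least $0.99$. Table 1 places the results in context.

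| Mechanism | Condition | Sample size | Reference |
|---|---|---|---|
| MCAR | $\pi_{k\ell}$ bounded below | $O(\log(pq))$ suffices | Park et al. (2022) |
| Known self-censoring | $\pi_{k\ell}$ bounded below | polynomial in $d$ suffices | Bhattacharyya et al. (2025) |
| MAR, unknown | $\varepsilon\le c_0/\{\kappa\log(e\kappa)\}$ | $O(d^2)$ suffices | Theorems 2 and 3 |
| MAR, even if known | $\varepsilon>\varepsilon_*(\kappa)$ | $e^{c\min(p,q)}$ can be necessary | Theorem 1 |

*Table 1: Samples for detecting a fixed nonzero cross-correlation of Gaussian data, with $\kappa$ fixed.*

Earlier obstructions have other causes. The curse of dimensionality of Robins and Ritov (1997) comes from nonparametric nuisance functions, whereas our lower bound involves two fully specified Gaussian laws. The lower bounds of Ma et al. (2024) and Verchand et al. (2026), and the exponential bound in arXiv:2612.36050, concern MCAR mechanisms contaminated by non-ignorable ones. On the algorithmic side, Balakrishnan et al. (2017) proved local convergence of gradient EM for regression with MCAR covariates. Our convergence result is global and requires no model for the MAR mechanism.

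Section 2 states the two main theorems. Section 3 applies them to the cross-covariance matrix and also treats sequential mechanisms. Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 Main result

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\operatorname{avg}$ for $n^{-1}\sum_{i=1}^n$. Constants $c,C>0$ are numerical unless stated otherwise. Let $S=\{k:\gamma_k=1\}$, and let $M$ be its complement.

**Assumption 1.** $Z\sim N(\mu_*,\Sigma_*)$, where $I\preceq\Sigma_*\preceq\kappa I$.

**Assumption 2 (MAR).** There are measurable functions $w_s\ge0$, $s\subset\{1,\dots,d\}$, such that $\sum_sw_s(z_s)=1$ for every $z$, and $\mathrm P(S=s\mid Z)=w_s(Z_s)$.

**Assumption 3.** $\mathrm P(\gamma_k=0)\le\varepsilon$ for every $k$.

Thus $\pi_{k\ell}\ge1-2\varepsilon$. Under the parameter $\theta=(\mu,\Sigma)$, the observation $O=(S,Z_S)$ has density $w_s(z_s)f_\theta(z_s)$, where $f_\theta(z_s)$ is the Gaussian marginal density. The law of $Z$ given $O$ is therefore the ordinary Gaussian conditional law.

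For $\kappa>1$, define
$$
\varepsilon_*(\kappa)=\frac12\int_0^1\frac{\beta\,d\beta}{\kappa(1-\beta)+\beta}=\frac{\kappa\log\kappa-\kappa+1}{2(\kappa-1)^2}.
$$
This function decreases from $1/4$ and is asymptotic to $\log\kappa/(2\kappa)$.

**Theorem 1.** *Let $\kappa>1$ and $\varepsilon>\varepsilon_*(\kappa)$. There are $c,\rho_0,m_0>0$, depending only on $\kappa$ and $\varepsilon$, with the following property. If $\min(p,q)\ge m_0$, there are two centered Gaussian laws and one mechanism such that:*

1. *Assumptions 1–3 hold under both laws;*
2. *$\mathrm{Cor}(X_1,Y_1)$ is $0$ under the first law and $\rho_0$ under the second;*
3. *the two laws of $O$ are within total variation distance $\exp\{-c\min(p,q)\}$.*

The log-likelihood ratio in our construction is a sparse bilinear form of rank one, that is, a product of two masked sums. Random subset sums are exponentially dense (Lueker, 1998), so hiding a few entries can make either factor nearly zero. The difficulty is that MAR forbids looking at the hidden entries, while the probabilities of all patterns must add to exactly one for every $z$. The next lemma provides the building block.

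For $x\in\mathbb R^m$ and $s\subset\{1,\dots,m\}$, put $a_s(x)=m^{-1/2}\sum_{\ell\in s}x_\ell$. Write $a(x)$ when $s$ is the full set.

**Lemma 1.** *Let $\beta,\eta\in(0,1)$. There is $c=c(\beta,\eta)>0$ such that, for all large $m$, there are measurable functions $g_s(x_s,r)\ge0$ and a set $\mathcal A\subset\mathbb R^m$ of standard Gaussian measure at least $1-e^{-cm}$ with the following properties. The family $(g_s)$ is invariant under permutations of the coordinates, and with $G(x,r)=\sum_sg_s(x_s,r)$:*

1. *$G(x,r)\le1$ for all $x\in\mathbb R^m$ and $r\in\mathbb R$;*
2. *$g_s(x_s,r)=0$ unless $|r+a_s(x)|\le e^{-cm}$ and $|s|\ge(\beta-\eta)m$;*
3. *for $x\in\mathcal A$ and $|r|\le1$,*
$$
|\log G(x,r)+E|\le\eta(1+E),\qquad E=\frac{\{r+\beta a(x)\}^2}{2\beta(1-\beta)}.
$$

Appendix A combines these weights over many values of $\beta$, on both $X$ and $Y$, through a telescoping identity.

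We turn to small $\varepsilon$. Let $\hat Z_i(\theta)$ and $C_i(\theta)$ be the conditional mean and covariance matrix of $Z_i$ given $O_i$ under $\theta$. One EM step computes
$$
\bar z=\operatorname{avg}\hat Z_i(\theta),\qquad V=\operatorname{avg}\{\hat Z_i(\theta)\hat Z_i(\theta)^\top+C_i(\theta)\}-\bar z\bar z^\top .
$$
The new mean is $\bar z$. The new covariance matrix is $V$ with its eigenvalues clipped to $[1/2,2\kappa]$, a device familiar from mixture models (Ingrassia, 2004). A step costs $O(nd^3)$ operations. The iterates $\theta_t$ may start from any $\theta_0$ whose covariance eigenvalues lie in that interval. We measure error by
$$
L(\theta)=2\,\mathrm{KL}\{N(\mu_*,\Sigma_*)\,\|\,N(\mu,\Sigma)\}.
$$

**Theorem 2.** *There are numerical constants $c_0,C>0$ such that the following holds. Let $0<\alpha<1$, and suppose that Assumptions 1–3 hold with*
$$
\varepsilon\le\frac{c_0}{\kappa\log(e\kappa)},\qquad n\ge C\big[d^2+\kappa\log(e\kappa)\{d+\log(e/\alpha)\}\big].\tag{1}
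$$
*With probability at least $1-\alpha$, for every starting value and every $t\ge C\log(e\kappa)\log\{n+nL(\theta_0)\}$,*
$$
L(\theta_t)\le C\,\frac{d^2+\log(e/\alpha)}{n}.
$$

This is the order of the error of maximum likelihood with complete data, and it does not involve $\kappa$.

The proof needs two concentration inequalities that allow the mask to depend on the data. Define
$$
\zeta_i=\Sigma_*^{-1/2}(Z_i-\mu_*),\qquad\hat\zeta_i=\mathbb E(\zeta_i\mid O_i),\qquad P_i=\mathrm{Cov}(\zeta_i\mid O_i),
$$
$$
\nu=\operatorname{avg}\hat\zeta_i,\qquad N=\operatorname{avg}(\hat\zeta_i\hat\zeta_i^\top+P_i)-I .
$$

**Lemma 2.** *Suppose that Assumptions 1–3 hold with $\varepsilon\le1/4$, and let $1\le x\le n$.*

1. *For a fixed vector $a$ and a fixed symmetric matrix $A$ with $|a|^2+\|A\|_F^2\le1$,*
$$
\mathrm P\big[\,|a^\top\nu+\operatorname{tr}(AN)|>C\sqrt{x/n}\,\big]\le2e^{-x}.
$$
2. *If $\varepsilon n\ge C(d+x)$, then with probability at least $1-e^{-x}$ each variable is missing at most $2\varepsilon n$ times and, for all $G\in\mathbb R^{d\times d}$ and $g\in\mathbb R^d$,*
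$$
\operatorname{avg}\big|(G\hat\zeta_i+g)_{M_i}\big|^2\le C\varepsilon\log(e/\varepsilon)\,(\|G\|_F^2+|g|^2).
$$

The second part uses the resilience argument of robust statistics (Steinhardt et al., 2018). The main work, in Appendix B, is to deduce global convergence while losing only one factor of $\kappa$.

## 3 Application to testing the cross-covariance matrix

Write $\sigma^{XY}_{k\ell}=\mathrm{Cov}(X_k,Y_\ell)$. Following Park et al. (2022), we test
$$
\mathcal H_{0,k\ell}:\sigma_{k\ell}^{XY}=0,\qquad1\le k\le p,\ \ 1\le\ell\le q,
$$
with family-wise error rate (FWER) at most $\alpha$ under every configuration of true and false hypotheses.

### 3.1 Small missing probability case

Let $\hat\sigma^{XY}_{k\ell}$, $\hat\sigma^X_{kk}$ and $\hat\sigma^Y_{\ell\ell}$ be the entries of the covariance matrix of $\theta_t$.

**Theorem 3.** *Suppose that Assumptions 1–3 and (1) hold, and that $t$ is as in Theorem 2. With probability at least $1-\alpha$,*
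$$
\max_{k,\ell}\frac{|\hat\sigma^{XY}_{k\ell}-\sigma^{XY}_{k\ell}|}{(\hat\sigma^X_{kk}\hat\sigma^Y_{\ell\ell})^{1/2}}\le C\left\{\sqrt{\frac{\log(2pq/\alpha)}n}+\frac{d^2}n\right\}.\tag{2}
$$

Hence the FWER is at most $\alpha$ if we reject whenever the absolute estimated correlation exceeds the right side of (2). No feature of the mechanism has to be estimated. For $n\ge d^4$, this threshold has the same order as the one for complete data.

### 3.2 Large missing probability case

Let $\varepsilon_*(\kappa)<\varepsilon<1/2$, and consider the two laws of Theorem 1. A procedure with FWER at most $\alpha$ rejects $\mathcal H_{0,11}$ with probability at most $\alpha$ under the first law. Its power under the second is therefore at most
$$
\alpha+n\exp\{-c\min(p,q)\}.
$$
If a mask with the same distribution were drawn independently of $Z$, the test of Park et al. (2022) would detect this alternative from $O(\log(pq))$ samples.

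When $p\asymp q$, the order of the exponent in Theorem 1 cannot be improved. Take any two laws satisfying parts 1 and 2 of that theorem. Under the first, some pattern $s$ containing $X_1$ and $Y_1$ has probability $w\ge(1-2\varepsilon)2^{-d}$. The log-likelihood ratio $\mathcal L_s$ on that pattern is a quadratic polynomial with Gaussian variance at least $\rho_0^2/\kappa^4$. Carbery and Wright (2001) show that
$$
\mathrm P\{|\mathcal L_s|\le t(\mathbb E\mathcal L_s^2)^{1/2}\}\le C\sqrt t .
$$
So $|\mathcal L_S|\ge c'w^2$ with probability at least $w/2$. The total variation distance is then at least $c''8^{-d}$, where $c',c''$ depend on $\kappa,\varepsilon,\rho_0$.

### 3.3 Sequential mechanism case

Call a mechanism *sequential* if it reveals variables one at a time, with each decision based on the values already revealed and on independent randomization. Such mechanisms are MAR. Robins and Gill (1997) showed that they do not exhaust MAR, and argued that they are the plausible ones. The mechanism in Theorem 1 is not constructed sequentially, but a weaker obstruction persists in this class.

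**Theorem 4.** *Let $\kappa>1$ and $q=1$. There is $\rho_0=\rho_0(\kappa)>0$ such that, for all large $p$, there are a sequential mechanism and two centered Gaussian laws satisfying Assumption 1 with the following properties. Under both laws, every pair of variables is observed with probability at least $1/16$. The correlation of $X_1$ and $Y_1$ is $0$ under one law and $\rho_0$ under the other. The two laws of $O$ are within total variation distance $\exp(-cp^{1/4})$.*

## 4 Discussion

Under MAR, large pairwise observation probabilities do not guarantee that a Gaussian covariance matrix can be learned from polynomially many samples. In the worst case, and up to logarithms, the relevant quantity is the product $\kappa\varepsilon$.

Our two bounds on the critical missing rate differ by a factor of order $\log^2(e\kappa)$, and we do not know what happens between them. The constants $c$ and $\rho_0$ in Theorem 1 have not been optimized. We also do not claim that the term $d^2/n$ in (2) is sharp. It would be interesting to locate the critical rate for sequential mechanisms, since Theorem 4 does not cover small $\varepsilon$.

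# Appendix

## A Proof of Theorem 1

### A.1 Proof of Lemma 1

Put $v=\beta(1-\beta)$ and fix a small $\tau>0$. Constants in $O(\tau)$ depend only on $\beta$, and $m$ is large in terms of $\beta$ and $\tau$. Let $Z_0$ be standard normal. Let $R\subset\{1,\dots,m\}$ be an independent random set that contains each index independently with probability $\beta$.

#### Step 1. A regularity condition on the observed entries

Choose $K\ge2$ with $\mathbb EZ_0^21\{|Z_0|>K\}\le\tau$. Define
$$
f_t(x)=\frac{1-\cos(tx)}{\min(t^2,1)}\,1\{|x|\le K\},\qquad h(t)=\mathbb Ef_t(Z_0),
$$
extended continuously to $t=0$. Then $0\le f_t\le K^2$, and $f_t(x)$ is Lipschitz in $t$ uniformly in $x$. Also $(1-\tau)/2\le h(0)\le1/2$.

Moreover, $h\ge h_*$ for a numerical constant $h_*>0$. Indeed, $h$ increases with $K$, and for $K=2$ it is continuous and positive with a positive limit at infinity. We assume $\tau\le h_*/4$.

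Let $T=e^{c_1m}$. Call $x_s$ *regular* if $|s|\ge(\beta-\tau)m$ and
$$
\sum_{\ell\in s}f_t(x_\ell)\ge\beta m\{h(t)-\tau\}\quad\text{for all }0\le t\le T.
$$
Call $x$ *spread* if $\sum_{\ell\le m}f_t(x_\ell)\ge m\{h(t)-2\tau\}$ for all $0\le t\le T$.

For small $c_1=c_1(\beta,\tau)$, Hoeffding's inequality gives two facts. First, applying it at one violating value of $t$,
$$
\mathrm P_R(x_R\text{ is regular})\le e^{-c_1m}\quad\text{whenever $x$ is not spread.}\tag{3}
$$
Second, for standard Gaussian $x$, we have $\mathrm P_{x,R}(x_R\text{ is not regular})\le e^{-2c_1m}$. Here we use a union bound over a grid of $C(\beta,\tau)T$ values of $t$, together with the Lipschitz property.

For a small $c_2=c_2(\beta,\tau)$, let $\mathcal A$ consist of those $x$ for which
$$
\mathrm P_R(x_R\text{ is not regular})\le e^{-c_1m},\qquad|x|^2\le(1+\tau)m,\qquad|a(x)|\le c_2\sqrt m .
$$
Its complement has exponentially small Gaussian measure, by Markov's inequality and Gaussian tail bounds. By (3), every $x\in\mathcal A$ is spread.

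#### Step 2. An upper bound on the density of a subset sum

Let $\delta=e^{-c_3m}$ with $c_3=\min(c_1/2,vh_*/4)$, and let $\varphi_\delta$ be the $N(0,\delta^2)$ density. For fixed $x$ and $r$, the quantity
$$
\psi(x,r)=\mathbb E_R\,\varphi_\delta\{r+a_R(x)\}
$$
is the density at zero of $W=r+a_R(x)+\delta Z_0$.

Note that $|1-\beta+\beta e^{iy}|\le e^{-v(1-\cos y)}$. Hence, for spread $x$ and $|y|\le T\sqrt m$,
$$
|\mathbb Ee^{iyW}|\le e^{-\delta^2y^2/2}\exp\big[-v\min(y^2,m)\{h(|y|/\sqrt m)-2\tau\}\big].\tag{4}
$$
For larger $|y|$, the first factor alone is an upper bound. The integral over $|y|>\sqrt m$ is therefore at most
$$
C\delta^{-1}\big(e^{-vh_*m/2}+e^{-\delta^2T^2m/2}\big)=o(1).
$$
On $|y|\le\sqrt m$, apply dominated convergence to the right side of (4). Fourier inversion gives
$$
\psi(x,r)\le\{1+O(\tau)\}(2\pi v)^{-1/2}\quad\text{for all spread $x$ and all $r$.}\tag{5}
$$

#### Step 3. A two-sided estimate on $\mathcal A$

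We use exponential tilting, as in Richter (1957). Let $x\in\mathcal A$ and $|r|\le1$. Call an index $\ell$ small if $|x_\ell|\le K$. The spread condition at $t=0$ shows that small indices contribute at least $(1-5\tau)m$ to $|x|^2$. The other indices thus contribute at most $6\tau m$.

Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda W}$. Tilting by $e^{\lambda W}$ keeps the indicators of $R$ independent and shifts their log-odds by $\lambda x_\ell/\sqrt m$. For $|\lambda|\le\tau\sqrt m/K$, the indicators of small indices have variances in $[ve^{-\tau},ve^\tau]$. So $\Lambda''=v\{1+O(\tau)\}$ on this interval.

Since $\Lambda'(0)=r+\beta a(x)$ and $c_2$ is small, $\Lambda'$ has a zero $\lambda_0$ in the interval, and
$$
\Lambda(\lambda_0)=-\{1+O(\tau)\}E .
$$
We have $\psi=e^{\Lambda(\lambda_0)}\tilde\psi$, where $\tilde\psi$ is the density of $W$ at zero under the tilt by $\lambda_0$.

Under that tilt, $W=W_1+W_2+\delta Z_0'$ with independent centered terms. Here $W_1$ comes from the small indices, $W_2$ comes from the others, and $Z_0'$ is standard normal. We use three observations.

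- The second factor in (4) involved only small indices. With $ve^{-\tau}$ in place of $v$, it bounds $|\mathbb Ee^{iyW_1}|$. So $|y|>\sqrt m$ again contributes $o(1)$ to the inversion integral.
- We have $|\mathbb Ee^{iyW_2}-1|\le\tau y^2$. Dropping $W_2$ therefore changes the integral over $|y|\le\sqrt m$ by $O(\tau)$.
- The summands of $W_1$ are bounded by $K/\sqrt m$, and its variance is $v_1=v\{1+O(\tau)\}$. Hence $\mathbb Ee^{iyW_1}-e^{-v_1y^2/2}\to0$, uniformly in $x$, $r$ and bounded $y$.

It follows that $\tilde\psi=\{1+O(\tau)\}(2\pi v)^{-1/2}$, and so
$$
\log\{\sqrt{2\pi v}\,\psi(x,r)\}=-E+O(\tau)(1+E).\tag{6}
$$

#### Step 4. The weights

For a large constant $C_1=C_1(\beta)$, set
$$
g_s(x_s,r)=(1-C_1\tau)\sqrt{2\pi v}\;\mathrm P(R=s)\,\varphi_\delta\{r+a_s(x)\}\,1\{x_s\text{ regular},\ |r+a_s(x)|\le\sqrt\delta\}.
$$
For spread $x$, (5) gives $G\le1$. For any other $x$, (3) gives $G\le e^{-c_1m}/\delta\le1$. This proves part 1. Part 2 and permutation invariance are immediate.

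For $x\in\mathcal A$ and $|r|\le1$, the indicator removes at most
$$
\delta^{-1}(e^{-c_1m}+e^{-1/(2\delta)})\le2e^{-c_1m/2}
$$
from $\psi$. On the other hand, (6) gives $\psi\ge e^{-c_1m/4}$ if $c_2$ is small. Thus part 3 follows from (6) once $\tau$ is small in terms of $\beta$ and $\eta$. ∎

### A.2 The two laws and the mechanism

Choose $\kappa_1\in(1,\kappa)$ with $\varepsilon_*(\kappa_1)<\varepsilon$. Put $b=1/\kappa_1$ and $m=\min(p,q)-2$. We will choose a large integer $J$, then a small $\eta$, then a small $\rho\le b/4$, all independent of $m$. In this subsection, $c$ and $C$ may depend on these choices.

#### Step 1. The likelihood ratio

Let $u=m^{-1/2}(1,\dots,1)^\top$, $\mathbf v=(\eta^2,u^\top)^\top$ and $A=\operatorname{diag}\{1,\ I-(1-b)uu^\top\}$. Give the vectors $\mathbf x=(x_0,x)$ and $\mathbf y=(y_0,y)$ in $\mathbb R^{1+m}$ the centered Gaussian law with covariance matrix
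$$
\Sigma^\pm=\begin{pmatrix}A&\pm\rho\,\mathbf v\mathbf v^\top\\ \pm\rho\,\mathbf v\mathbf v^\top&A\end{pmatrix}.
$$
Its eigenvalues lie in $[b-2\rho,1+2\rho]$.

For $I\subset\{0,\dots,m\}$, put
$$
\xi_I(\mathbf x)=\mathbf v_I^\top A_{II}^{-1}\mathbf x_I,\qquad q_I=\mathbf v_I^\top A_{II}^{-1}\mathbf v_I\le2/b .
$$
Both are zero if $I$ is empty. After $\mathbf x_I$ and $\mathbf y_{I'}$ are whitened separately, their only dependence is the correlation $\pm\rho\sqrt{q_Iq_{I'}}$ between $\xi_I(\mathbf x)$ and $\xi_{I'}(\mathbf y)$. The log-likelihood ratio on the pattern $(I,I')$ is therefore
$$
\mathcal L=\frac{2\rho\,\xi_I(\mathbf x)\,\xi_{I'}(\mathbf y)}{1-\rho^2q_Iq_{I'}}.\tag{7}
$$
The same reduction shows that each joint law is within total variation distance $O(\rho/b)$ of the product of its two marginals, uniformly in $m$.

Set $r=\eta^2x_0$ and $\tilde x=x-(1-b)ru$. Since $A_{ss}u_s=\{1-(1-b)|s|/m\}u_s$,
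$$
\xi_{\{0\}\cup s}(\mathbf x)=\frac{r+a_s(\tilde x)}{1-(1-b)|s|/m}.\tag{8}
$$
The denominator is at least $b$.

#### Step 2. A decreasing family of weights

Let $\beta_j=j/J$. For $1\le j<J$, let $g^{(j)}_s$ be the weights of Lemma 1 with parameters $(\beta_j,\eta)$. Let $\mathcal A$ be the intersection of the corresponding sets. Define
$$
g_{j,s}(\mathbf x)=e^{-j/J^2}\,1\{|r|\le\eta\}\,g^{(j)}_s(\tilde x_s,r),\qquad G_j=\sum_sg_{j,s},
$$
and put $G_0=1$, $G_J=0$. The function $g_{j,s}$ depends only on $x_0$ and $x_s$.

Call $\mathbf x$ *ordered* if $G_0(\mathbf x)\ge\dots\ge G_J(\mathbf x)$. This holds trivially if $|r|>\eta$. If $|r|\le\eta$ and $\tilde x\in\mathcal A$, Lemma 1 gives, for $0\le j<J$,
$$
\log G_j(\mathbf x)=-\frac j{J^2}-\frac{\beta_j}{1-\beta_j}\,\frac{a(\tilde x)^2}2+O_J(\eta)\{1+a(\tilde x)^2\}.\tag{9}
$$
Successive main terms decrease by at least $J^{-2}+a(\tilde x)^2/(2J)$. So $\mathbf x$ is ordered in this case too, provided that $\eta$ is small in terms of $J$.

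Given $x_0$ with $|r|\le1$, the vector $\tilde x$ differs from a standard Gaussian vector only along $u$. In that direction it has bounded mean and variance $b<1$. Its density is thus at most $C$ times the standard Gaussian density. Consequently,
$$
\mathrm P(\mathbf x\text{ is not ordered})\le Ce^{-cm}.\tag{10}
$$
We apply the same functions to $\mathbf y$, for which (10) also holds.

#### Step 3. The mechanism

Let $\bar G_j=\max_{i\ge j}G_i$ and $U_j=\bar G_j-\bar G_{j+1}\ge0$. By part 1 of Lemma 1, $\bar G_0=1$ everywhere. The mechanism has four kinds of outcomes.

- With probability $U_0(\mathbf x)$, reveal all of $\mathbf x$ and none of $\mathbf y$.
- For each $s$ and $1\le j<J$, with probability $U_j(\mathbf x)g_{j,s}(\mathbf y)$, reveal $\mathbf x$, $y_0$ and $y_s$.
- For each $s$ and $1\le j<J$, with probability $g_{j,s}(\mathbf x)U_{j-1}(\mathbf y)$, reveal $x_0$, $x_s$ and $\mathbf y$.
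- With the remaining probability, reveal everything.

The first three kinds have total probability
$$
\sum_{j=0}^{J-1}\{U_j(\mathbf x)G_j(\mathbf y)+G_{j+1}(\mathbf x)U_j(\mathbf y)\}\le\sum_{j=0}^{J-1}\{\bar G_j(\mathbf x)\bar G_j(\mathbf y)-\bar G_{j+1}(\mathbf x)\bar G_{j+1}(\mathbf y)\}=1 .
$$
So the mechanism is well defined for every $(\mathbf x,\mathbf y)$. Each probability depends only on the entries it reveals, so Assumption 2 holds exactly.

Equality holds in the last display when both vectors are ordered. By (10), the fourth kind has probability at most $Ce^{-cm}$.

#### Step 4. The total variation distance

The mechanism cancels from the likelihood ratio. The total variation distance between the observed laws is therefore
$$
\mathbb E^+(1-e^{-\mathcal L})_+\le\mathbb E^+\min(1,|\mathcal L|).
$$
On outcomes of the first kind, $\mathcal L=0$. On those of the second and third kinds, one factor $\xi$ in (7) is at most $e^{-cm}/b$ in absolute value, by (8) and part 2 of Lemma 1. The other factor is the statistic of the full vector, whose absolute value has expectation at most $\sqrt{2/b}$. Adding the probability of the fourth kind, the distance is at most $Ce^{-cm}$.

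#### Step 5. The missing probabilities

At level $j$, at most a fraction $1-\beta_j+\eta$ of the $m$ coordinates is hidden. The laws and the mechanism are invariant under permutations of these coordinates, and the laws are symmetric in $\mathbf x$ and $\mathbf y$. Hence every variable is missing with probability at most
$$
\eta+\sum_{j=0}^{J-1}(1-\beta_j)\,\mathbb E^\pm\{U_j(\mathbf x)\bar G_j(\mathbf y)\}.\tag{11}
$$
This also covers $x_0$, which is never hidden, and $y_0$, which is hidden only in the term $j=0$.

By Step 1, treating $\mathbf x$ and $\mathbf y$ as independent changes (11) by $O(\rho/b)$. Now $a(x)\sim N(0,b)$, and $\mathrm P(|r|>\eta)=\mathrm P(|x_0|>1/\eta)$. Let $m\to\infty$ and then $\eta\to0$. By (9), (10) and bounded convergence,
$$
\mathbb E\bar G_j\to\Gamma_j:=e^{-j/J^2}\Gamma(\beta_j),\qquad\Gamma(\beta)=\Big(\frac{1-\beta}{1-\beta+b\beta}\Big)^{1/2}.
$$
Thus (11) can be made arbitrarily close to
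$$
\sum_{j<J}(1-\beta_j)(\Gamma_j-\Gamma_{j+1})\Gamma_j=\frac12\Big(1-\frac1J\sum_{j=1}^J\Gamma_j^2\Big)+\frac12\sum_{j<J}(1-\beta_j)(\Gamma_j-\Gamma_{j+1})^2 .
$$
The function $\Gamma$ is continuous and decreasing on $[0,1]$, so the last sum tends to zero as $J\to\infty$. The limit of the whole expression is
$$
\frac12\int_0^1\{1-\Gamma(\beta)^2\}\,d\beta=\varepsilon_*(\kappa_1)<\varepsilon .
$$
Hence $J,\eta,\rho$ can be chosen so that Assumption 3 holds under both laws for all large $m$.

#### Step 6. Producing a null hypothesis

Add a pair $(x_0',y_0')$, independent of everything else, with standard normal marginals and covariance $\rho\eta^4$. Always reveal $x_0'$, and reveal $y_0'$ exactly when $y_0$ is revealed. The likelihood ratio is unchanged.

Replace $(x_0,x_0')$ by $(x_0\pm x_0')/\sqrt2$, and do the same for $(y_0,y_0')$. Each of these pairs is observed or hidden as a whole, so MAR and the total variation distance are preserved. The variables $X_1=(x_0+x_0')/\sqrt2$ and $Y_1=(y_0+y_0')/\sqrt2$ have correlation $0$ under $\Sigma^-$ and $\rho_0=\rho\eta^4$ under $\Sigma^+$.

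Finally, pad the longer vector with independent, always observed standard normal variables, and multiply all variables by $(b-2\rho)^{-1/2}$. Assumption 1 holds as soon as $(1+2\rho)/(b-2\rho)\le\kappa$. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 2

The variable $a^\top\nu+\operatorname{tr}(AN)$ is the conditional expectation, given the observations, of
$$
\operatorname{avg}(a^\top\zeta_i+\zeta_i^\top A\zeta_i-\operatorname{tr}A).
$$
The $\zeta_i$ are independent standard Gaussian vectors. By Jensen's inequality, the moment generating function is at most $e^{C\lambda^2/n}$ for $|\lambda|\le cn$. This gives part 1.

For part 2, Chernoff's bound shows that a given variable is missing more than $2\varepsilon n$ times with probability at most $e^{-\varepsilon n/3}$. For a unit vector $v$, Jensen's inequality gives $\mathbb E\exp\{(v^\top\hat\zeta_i)^2/4\}\le\sqrt2$.

Take a union bound over a $1/4$-net of size $9^d$, and over the at most $(e/2\varepsilon)^{2\varepsilon n}$ sets $I\subset\{1,\dots,n\}$ with $|I|\le2\varepsilon n$. With the required probability, all these sets satisfy
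$$
\Big\|\sum_{i\in I}\hat\zeta_i\hat\zeta_i^\top\Big\|_2\le Cn\varepsilon\log(e/\varepsilon).
$$
Apply this to the $k$th row of $G$ with $I=\{i:k\in M_i\}$, and sum over $k$. ∎

### B.2 Convergence of the algorithm

Translate so that $\mu_*=0$. Multiply $Z$ by $\sqrt2$ and rename $4\kappa$ as $\kappa$. The iterates then satisfy $I\preceq\Sigma\preceq\kappa I$, and we call such parameters *feasible*. The truth satisfies $2I\preceq\Sigma_*\preceq(\kappa/2)I$.

After adjusting $c_0$, we may increase $\varepsilon$ to $c_0/\{\kappa\log(e\kappa)\}$. For large numerical constants, put
$$
\eta=C\kappa\varepsilon\log(e/\varepsilon),\qquad r^2=C\{d^2+\log(e/\alpha)\}/n .
$$
Both are as small as we wish if $c_0$ is small and the constant in (1) is then large.

Write $z_i=\hat Z_i(\theta_*)=\Sigma_*^{1/2}\hat\zeta_i$. Apply Lemma 2, using part 1 on a net. With probability at least $1-\alpha/4$, each variable is missing at most $2\varepsilon n$ times, $|\nu|+\|N\|_F\le r$, and
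$$
\kappa\operatorname{avg}|(Gz_i+g)_{M_i}|^2\le\eta\{\operatorname{tr}(G\Sigma_*G^\top)+|g|^2\}\quad\text{for all }G,g.\tag{12}
$$
The rest of the proof is deterministic on this event.

#### Step 1. An auxiliary loss

Let $\theta$ be feasible. Write $\Omega=\Sigma^{-1}$, $\Omega_*=\Sigma_*^{-1}$ and $\Delta=\Omega-\Omega_*$. Let $\omega_j\in[1/\kappa,\kappa]$ be the eigenvalues of $W=\Sigma_*^{1/2}\Omega\Sigma_*^{1/2}$. Then
$$
L=\sum_j(\omega_j-1-\log\omega_j)+\mu^\top\Omega\mu .
$$
Define
$$
\phi(\omega)=\frac{(\omega-1)^2}{\omega+1},\qquad\Phi_0=\sum_j\phi(\omega_j),\qquad\Phi=\Phi_0+\mu^\top\Omega\mu .
$$
For all $\omega>0$ we have $\phi(\omega)\le2(\omega-1-\log\omega)$. For $\omega\ge1/2$ we have $\omega-1-\log\omega\le C\phi(\omega)$, while $\phi\ge1/6$ on $(0,1/2]$. Therefore
$$
\Phi/2\le L\le C\log(e\kappa)\Phi,\qquad\text{and}\quad L\le C\Phi\ \text{ if }\Phi<1/6.\tag{13}
$$
Since $\omega\le3+\phi(\omega)$,
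$$
\|W\|_2\le3+\Phi,\qquad\|W-I\|_F^2\le\Phi(4+\Phi).\tag{14}
$$

#### Step 2. Bounding the missing information

The matrix $C_i=C_i(\theta)$ is $(\Omega_{M_iM_i})^{-1}$ padded with zeros. So $\operatorname{avg}C_i\preceq2\kappa\varepsilon I$. The matrices $\Omega^{1/2}C_i\Omega^{1/2}$ are orthogonal projections, and their average is also at most $2\kappa\varepsilon I$, because $\Omega\preceq I$.

For a projection $P$ and a symmetric matrix $B$, we have $\operatorname{tr}(PBPB)\le\operatorname{tr}(PB^2)$. Hence, for symmetric $G$,
$$
\operatorname{avg}\operatorname{tr}\{(C_iG)^2\}\le2\kappa\varepsilon\operatorname{tr}\{(\Sigma G)^2\}.\tag{15}
$$

Let $D_i$ be the sum of $\omega-1-\log\omega$ over the eigenvalues of $\Omega_{M_iM_i}\{(\Omega_*)_{M_iM_i}\}^{-1}$. Taylor's formula for $-\log\det$ gives
$$
D_i=\int_0^1(1-t)\operatorname{tr}\{(C_{i,t}\Delta)^2\}\,dt,
$$
where $C_{i,t}$ corresponds to the feasible precision matrix $\Omega_*+t\Delta$. The same formula for the full matrices gives $L-\mu^\top\Omega\mu$. By (15) and (13),
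$$
\operatorname{avg}D_i\le2\kappa\varepsilon L\le\eta\Phi.\tag{16}
$$

Next, $(\Omega_*z_i)_{M_i}=0$, so
$$
\delta_i:=\hat Z_i(\theta)-z_i=-C_i(\Delta z_i-\Omega\mu),\qquad\delta_i^\top\Omega\delta_i\le\kappa|(\Delta z_i-\Omega\mu)_{M_i}|^2 .
$$
Since $I\preceq2(\Omega+\Omega_*)^{-1}$,
$$
\operatorname{tr}(\Delta\Sigma_*\Delta)\le2\operatorname{tr}\{\Delta\Sigma_*\Delta(\Omega+\Omega_*)^{-1}\}=2\Phi_0 .
$$
Also $|\Omega\mu|^2\le\mu^\top\Omega\mu$. Thus (12) yields
$$
\operatorname{avg}\delta_i^\top\Omega\delta_i\le2\eta\Phi.\tag{17}
$$

#### Step 3. Comparing the likelihood with the loss

Let $F(\theta)=-2\operatorname{avg}\log f_\theta(Z_{i,S_i})$. As in Dempster et al. (1977), write each marginal density as a joint density divided by a conditional density, and take conditional expectations under $\theta_*$. This gives
$$
F(\theta)-F(\theta_*)=L+\operatorname{tr}\{(W-I)N\}-2\mu^\top\Omega\Sigma_*^{1/2}\nu-\operatorname{avg}(\delta_i^\top\Omega\delta_i+D_i).
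$$
By (14), (16) and (17), the terms after $L$ have total absolute value at most
$$
3r\sqrt{\Phi(4+\Phi)}+3\eta\Phi\le\Phi/4+Cr^2 .
$$
Therefore, for a numerical constant $C_1\ge1$,
$$
L/2-C_1r^2\le F(\theta)-F(\theta_*)\le2L+C_1r^2.\tag{18}
$$

#### Step 4. Progress in one iteration

The next iterate $\theta^+$ minimizes
$$
Q(\theta')=-\log\det\Omega'+\operatorname{tr}(\Omega'V)+(\bar z-\mu')^\top\Omega'(\bar z-\mu')
$$
over feasible $\theta'$. Indeed, von Neumann's trace inequality reduces this problem to clipping each eigenvalue of $V$. The EM inequality then gives $F(\theta)-F(\theta^+)\ge Q(\theta)-Q(\theta')$ for every feasible $\theta'$.

We move toward the harmonic mean of $\Omega$ and $\Omega_*$. Take
$$
\mu'=\bar z,\qquad\Omega'=\Omega+H/2,\qquad H=2(\Sigma+\Sigma_*)^{-1}-\Omega .
$$
This choice is feasible by convexity. The eigenvalues of $\Sigma H$ are $(1-\omega_j)/(1+\omega_j)$, and those of $\Sigma_*H$ are $\omega_j(1-\omega_j)/(1+\omega_j)$. It follows that $-\Omega\preceq H\preceq\Omega$ and
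$$
\operatorname{tr}\{H(\Sigma-\Sigma_*)\}=\Phi_0,\qquad\operatorname{tr}\{(\Sigma H)^2\}\le\Phi_0,\qquad\operatorname{tr}(H\Sigma_*H)\le\operatorname{tr}(\Sigma H\Sigma_*H)\le\Phi_0 .
$$
Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$
Q(\theta)-Q(\theta')\ge\tfrac12\mu^\top\Omega\mu-\bar z^\top\Omega\bar z+\tfrac14\Phi_0-\tfrac12\operatorname{tr}\{H(V-\Sigma_*)\}.\tag{19}
$$
With $C_i^*=C_i(\theta_*)$, we have the decomposition
$$
V-\Sigma_*=\Sigma_*^{1/2}N\Sigma_*^{1/2}+\operatorname{avg}(\delta_iz_i^\top+z_i\delta_i^\top+\delta_i\delta_i^\top)+\operatorname{avg}(C_i-C_i^*)-\bar z\bar z^\top .
$$
We bound the trace of $H$ against each of the four terms.

*First term.* By (14), it contributes at most $r\sqrt{\Phi(4+\Phi)}$.

*Second term.* The vector $\delta_i$ is supported on $M_i$, and $|\delta_i|^2\le\kappa\delta_i^\top\Omega\delta_i$. Hence
$$
2\delta_i^\top Hz_i+\delta_i^\top H\delta_i\le2\delta_i^\top\Omega\delta_i+\kappa|(Hz_i)_{M_i}|^2 .
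$$
By (12) and (17), the average is at most $5\eta\Phi$.

*Third term.* With $M=M_i$, put
$$
\tilde H=\Omega_{MM}^{-1/2}H_{MM}\Omega_{MM}^{-1/2},\qquad\tilde W=\Omega_{MM}^{1/2}\{(\Omega_*)_{MM}\}^{-1}\Omega_{MM}^{1/2}.
$$
Then $\|\tilde H\|_2\le1$ and $\operatorname{tr}\{H(C_i-C_i^*)\}=\operatorname{tr}\{\tilde H(I-\tilde W)\}$. For $|x|\le1$,
$$
|x(1-\omega)|\le|x|\sqrt{\phi(\omega)\{4+\phi(\omega)\}}\le x^2+2\phi(\omega).
$$
Applying this in an eigenbasis of $\tilde W$ bounds the trace by $\operatorname{tr}\{(C_iH)^2\}+4D_i$. By (15) and (16), the average is at most $5\eta\Phi$.

*Fourth term.* Since $\bar z=\Sigma_*^{1/2}\nu+\operatorname{avg}\delta_i$,
$$
|\bar z^\top H\bar z|\le\bar z^\top\Omega\bar z\le2(3+\Phi)r^2+4\eta\Phi .
$$

Substitute these bounds into (19). For small $\eta$ and $r$, after enlarging $C_1$,
$$
F(\theta)-F(\theta^+)\ge\Phi/8-C_1r^2.\tag{20}
$$

#### Step 5. Iterating

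Let $g_t=F(\theta_t)-F(\theta_*)$, which is non-increasing. As long as $\Phi(\theta_t)>16C_1r^2$, (13), (18) and (20) give
$$
r^2\le g_t\le C\log(e\kappa)\Phi(\theta_t),\qquad g_{t+1}\le g_t-\frac{\Phi(\theta_t)}{16}\le\Big\{1-\frac c{\log(e\kappa)}\Big\}g_t .
$$
Since $r^2\ge1/n$, there is a time $t_0\le C\log(e\kappa)\log\{2+nL(\theta_0)\}$ with $\Phi(\theta_{t_0})\le16C_1r^2<1/6$. Then $g_{t_0}\le Cr^2$, by (13) and (18). Monotonicity and (18) now give $L(\theta_t)\le Cr^2$ for all $t\ge t_0$. ∎

## C Proof of Theorem 3

We keep the normalization and the event of Appendix B.2. Represent $\theta_t$ by $e_t=(b,B)$, where
$$
b=\Sigma_*^{-1/2}\mu_t,\qquad B=\Sigma_*^{-1/2}\Sigma_t\Sigma_*^{-1/2}-I .
$$
Use the Euclidean norm $|e_t|^2=|b|^2+\|B\|_F^2$. For $t\ge t_0$ we have $|e_t|\le Cr$.

#### Step 1. Linearizing the iteration

The matrix $P_i=\Omega_*^{1/2}C_i^*\Omega_*^{1/2}$ is an orthogonal projection, and observation $i$ reveals exactly $\hat\zeta_i=(I-P_i)\zeta_i$. Under $\theta_t$, we have $\zeta_i\sim N(b,I+B)$.

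Let $R_i$ be the pseudo-inverse of $(I-P_i)(I+B)(I-P_i)$, so that $\|R_i\|_2\le2$. Put $y_i=b+B\hat\zeta_i$. The conditional mean and covariance matrix of $\zeta_i$ under $\theta_t$ are
$$
\hat\zeta_i+P_iy_i-P_iBR_iy_i,\qquad P_i+P_iBP_i-P_iBR_iBP_i .
$$
We have $\operatorname{avg}\hat\zeta_i\hat\zeta_i^\top\preceq I+N\preceq2I$. Thus $\operatorname{avg}|y_i|^2\le Cr^2$, and $\|\operatorname{avg}x_i\hat\zeta_i^\top\|_F^2\le2\operatorname{avg}|x_i|^2$ for any vectors $x_i$. Before clipping, the update is therefore
$$
e_{t+1}=(\nu,N)+\hat{\mathcal J}e_t+O(r^2),\tag{21}
$$
where the linear map $\hat{\mathcal J}$ is defined by
$$
\langle(a,A),\hat{\mathcal J}(b,B)\rangle=\operatorname{avg}\big\{(a+2A\hat\zeta_i)^\top P_i(b+B\hat\zeta_i)+\operatorname{tr}(AP_iBP_i)\big\}.\tag{22}
$$
Since $|P_ix|^2\le\kappa|(\Omega_*^{1/2}x)_{M_i}|^2$, inequalities (12) and (15) give $\|\hat{\mathcal J}\|_2\le3\eta$. In particular, the right side of (21) has norm $O(r)$. As $2I\preceq\Sigma_*\preceq(\kappa/2)I$, no clipping takes place.

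#### Step 2. Replacing the linear map by its mean

Let $\mathcal J=\mathbb E\hat{\mathcal J}$. Jensen's inequality gives $\mathbb E\exp(|B\hat\zeta_i|^2/4)\le\sqrt2$ when $\|B\|_F\le1$. So, for unit arguments, the summands in (22) are independent with bounded sub-exponential norms.

Bernstein's inequality and nets of size $e^{Cd^2}$ give $\|\hat{\mathcal J}-\mathcal J\|_2\le Cr$ with probability at least $1-\alpha/4$. This event intersects the earlier one, so the deterministic map $\mathcal J$ has norm at most $1/2$. On the intersection, (21) holds with $\mathcal J$ in place of $\hat{\mathcal J}$. Iterating it gives
$$
e_t=(I-\mathcal J)^{-1}(\nu,N)+O(r^2)\qquad\text{for }t\ge t_0+\log_2n .
$$

#### Step 3. Individual entries

The error in a covariance entry, divided by the two true standard deviations, equals $v^\top Bv'$ for fixed unit vectors $v,v'$. By Step 2, this is
$$
a^\top\nu+\operatorname{tr}(AN)+O(r^2)
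$$
for a deterministic pair $(a,A)$ of norm at most $2$. Apply part 1 of Lemma 2 with $x=\log(4pq/\alpha)$, and take a union bound over the $pq$ entries. Since $\|B\|_2\le1/2$, the estimated variances are within a factor of two of the true ones. This proves (2). ∎

## D Proof of Theorem 4

Take independent standard normal variables $x_0$ and $x_0'$, together with $J=\lfloor m^{1/3}\rfloor$ blocks of $2m$ further ones. Here $m$ is maximal subject to $2+2mJ\le p$, so that $J\asymp p^{1/4}$.

Put $\lambda_0=1$, and put $\lambda_\ell=2^{-j}/\sqrt m$ for $\ell$ in block $j$. Let $Y_1$ be standard normal and jointly Gaussian with these variables, with
$$
\mathrm{Cov}(x_0',Y_1)=\rho,\qquad\mathrm{Cov}(x_\ell,Y_1)=\pm\rho\lambda_\ell .
$$
Both covariance matrices have eigenvalues in $[1-2\rho,1+2\rho]$. Let $W$ be the running sum of $\lambda_\ell x_\ell$ over the revealed variables, excluding $x_0'$.

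First reveal $x_0$, $x_0'$ and a uniformly random half of each block. In stage $j=1,\dots,J$, reveal the other variables of block $j$ one by one until $W$ changes sign. If the block is exhausted without a sign change, stop altogether. If all stages succeed, reveal $Y_1$.

The initial $W$ is centered normal with variance at most $4/3$. The remaining half of block 1 has total variance $1/4$. By comparing the initial sign with the sign after adding that whole half, stage 1 succeeds with probability at least
$$
\pi^{-1}\arctan(\sqrt3/4)>1/8 .
$$

Let $K=3\sqrt{\log m}$. With probability $1-o(1)$, all $|x_\ell|\le K$. Each later stage then starts within $2K$ of zero, measured in units of its own step size.

Embed the walk of such a stage in a Brownian motion, and suppose by symmetry that it starts above zero. If the walk stays positive for $m$ steps, then the Brownian motion either stays above $-K$ or drops by more than $K$ within a unit interval. By the reflection principle, this has probability at most
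$$
3K/\sqrt m+2me^{-K^2/2}=o(1/J).
$$
Hence $Y_1$ is revealed with probability at least $1/8$ for large $m$. This probability does not depend on which halves were chosen. Every pair is therefore observed with probability at least $1/16$.

The two laws agree on the $x$'s. Given the revealed $x$'s, the variable $Y_1$ is normal with mean $\rho x_0'\pm\rho W$. Its variance is the same under both laws, and is at least $1/2$ for small $\rho$. When $Y_1$ is revealed,
$$
|W|\le2^{-J}m^{-1/2}\max_\ell|x_\ell| .
$$
The total variation distance is thus at most $C2^{-J}$.

Finally, rotate $(x_0,x_0')$ so that $X_1=(x_0+x_0')/\sqrt2$. Its correlation with $Y_1$ is $0$ or $\sqrt2\rho$. Pad with independent, always observed variables and rescale, taking $\rho$ small enough that $(1+2\rho)/(1-2\rho)\le\kappa$. ∎
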